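# Optimisation of higher Robin eigenvalues on a planar exterior domain with fixed elastic energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the attractive Robin Laplacian outside a simply connected planar domain whose boundary has the same elastic energy as a circle of radius $R$. We ask which eigenvalues beyond the second are maximised by the disk. For odd indices the disk is never a maximiser while its eigenvalue is discrete. For an even index $j\ge4$ it is the maximiser up to a coupling $|\alpha|R=j^{3/2}+j+O(\sqrt j)$, and beyond that it is not even a local one. We also prove that the disk maximises every odd-indexed exterior Steklov eigenvalue. Consequently, at any coupling, no competitor has two fewer bound states than the disk. Convexity is not assumed.

## 1. Introduction

### 1.1. Motivations

The disk is the optimal shape for many low eigenvalues, but rarely for higher ones. Under an area constraint, it can be a local minimiser only of the first and third Dirichlet eigenvalues [B15]. Under a perimeter constraint, it maximises only the first of the positive Steklov eigenvalues among simply connected domains [GP10]. This paper is concerned with a problem in which the disk is optimal for infinitely many eigenvalues.

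Throughout, $\Omega\subset\mathbb R^2$ is a bounded, simply connected, $C^\infty$-smooth domain and $\Omega^{\rm c}:=\mathbb R^2\setminus\overline\Omega$. For $\alpha<0$, the Robin Laplacian in $L^2(\Omega^{\rm c})$ is generated by the form
$$
\mathfrak h[U]:=\int_{\Omega^{\rm c}}|\nabla U|^2+\alpha\int_{\partial\Omega}|U|^2,\qquad U\in H^1(\Omega^{\rm c}).
$$
Its spectrum consists of $[0,\infty)$ and a finite number $N_\alpha(\Omega^{\rm c})\ge1$ of negative eigenvalues, counted with multiplicity [KL18, KL24]. We write $\lambda_1^\alpha(\Omega^{\rm c})\le\lambda_2^\alpha(\Omega^{\rm c})\le\dots$ for the min-max values, which vanish for indices exceeding $N_\alpha(\Omega^{\rm c})$.

### 1.2. The first two eigenvalues

Krejčiřík and Lotoreichik proved in [KL18, KL20] that the disk maximises $\lambda_1^\alpha$ at fixed area or perimeter. Improving on Exner and Lotoreichik [EL22], they then treated $\lambda_2^\alpha$ under a constraint on the *elastic energy*
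$$
E(\partial\Omega):=\frac12\int_{\partial\Omega}\kappa^2,
$$
where $\kappa$ is the curvature. From now on, $\mathcal B$ is the disk with the same elastic energy as $\Omega$. Its radius is $R=\pi/E(\partial\Omega)$.

**Theorem 1.1** ([KL24]). *For convex $\Omega$ and all $\alpha<0$, one has $\lambda_2^\alpha(\Omega^{\rm c})\le\lambda_2^\alpha(\mathcal B^{\rm c})$.*

The same authors recently replaced the elastic energy by the area in this theorem [KL26]. We know of no sharp comparison with the disk for any higher eigenvalue.

### 1.3. Higher eigenvalues

In view of [KL26], the elastic energy might look like an artefact of the proof of Theorem 1.1. We ask whether it controls more of the spectrum: *for which $j$ and $\alpha$ does the isoelastic inequality*
$$
\lambda_j^\alpha(\Omega^{\rm c})\le\lambda_j^\alpha(\mathcal B^{\rm c})\tag{1.1}
$$
*hold for all $\Omega$?* The inequality is trivial unless $|\alpha|R>\lfloor j/2\rfloor$, since otherwise its right-hand side vanishes. Our main result is the following.

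**Theorem 1.2.** *There is an absolute constant $C_0$ such that the following hold for every even $j\ge4$.*

1. *If $|\alpha|R\le j^{3/2}+j-C_0\sqrt j$, then (1.1) holds for every simply connected $\Omega$.*
2. *If $|\alpha|R\le j^{3/2}/\sqrt2$, then (1.1) holds for every convex $\Omega$.*
3. *If $|\alpha|R\ge j^{3/2}+j+C_0\sqrt j$, then (1.1) fails for some convex domains arbitrarily close to $\mathcal B$.*

*In items 1 and 2 the inequality is strict if $|\alpha|R>j/2$ and $\Omega$ is not a disk.*

We do not compute $C_0$, so item 1 is informative only for large $j$. Item 2 gives an explicit range for each even $j$. Odd indices behave differently.

**Proposition 1.3.** *If $j\ge3$ is odd and $\lambda_j^\alpha(\mathcal B^{\rm c})<0$, then (1.1) fails for some convex domains arbitrarily close to $\mathcal B$.*

The following heuristic, which is not used in the proofs, explains the threshold. At strong coupling the spectrum is modelled by the operator $-\alpha^2-\partial_s^2+|\alpha|\kappa$ on $\partial\Omega$ (*cf.* [PP16]). Let $R=1$ and $j=2k$, and let $\kappa$ oscillate $2k-1$ times with a small variance $\delta$. The constraint makes the boundary longer, which lowers the $j$-th eigenvalue by about $(2k^2+|\alpha|)\delta$. The oscillation couples the angular modes $k$ and $1-k$, which raises it by about $\alpha^2\delta/(4k)$. The two effects balance when $\alpha^2=j^3+2j|\alpha|$.

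### 1.4. The number of eigenvalues

Our second objective is to locate the couplings at which eigenvalues emerge from the essential spectrum. Let $0=\sigma_0<\sigma_1\le\sigma_2\le\dots$ be the *exterior Steklov eigenvalues*, that is, the eigenvalues of the Dirichlet-to-Neumann operator for bounded harmonic functions in $\Omega^{\rm c}$ (see [BGGLP]). The $j$-th Robin eigenvalue emerges at $\alpha=-\sigma_{j-1}$. Here we obtain a sharp result for every even $j$, without convexity.

**Theorem 1.4.** *For every simply connected $\Omega$ and every $k\ge1$,*
$$
\sigma_{2k-1}(\Omega^{\rm c})\le\frac k\pi\,E(\partial\Omega),
$$
*with equality if, and only if, $\Omega$ is a disk. Consequently,*
$$
N_\alpha(\Omega^{\rm c})\ge N_\alpha(\mathcal B^{\rm c})-1\qquad\text{for all }\alpha<0.
$$

The case $k=1$ is known. It is proved in [KL24] for convex domains, and in general it follows from the exterior Weinstock inequality of [BGGLP]. For $k\ge2$, the Hersch–Payne–Schiffer inequality [HPS74] gives the bound with $2k-1$ in place of $k$. The term $-1$ cannot be removed (Remark 5.1).

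### 1.5. Structure of the paper

Section 2 contains estimates for the disk and an oscillation lemma, which we derive from the hyperbolic isoperimetric inequality. Items 1 and 2 of Theorem 1.2 are proved in Section 3. Item 3 and Proposition 1.3 are proved in Section 4, and Theorem 1.4 in Section 5.

## 2. Preliminaries

### 2.1. The geometry of the boundary

Identify $\mathbb R^2$ with $\mathbb C$. Let $\gamma\colon\mathbb R/L\mathbb Z\to\partial\Omega$ be the counterclockwise arc-length parametrisation and let $e^{i\phi}$ be the outer normal to $\Omega$. Thus $\gamma'=ie^{i\phi}$ and $\phi'=\kappa$. Since $\int\kappa=2\pi$, the scale-invariant quantity
$$
\delta:=\frac{L\,E(\partial\Omega)}{2\pi^2}-1
$$
is positive unless $\Omega$ is a disk. If $R=1$, then
$$
\int_0^L\kappa^2=2\pi,\qquad L=2\pi(1+\delta),\qquad \int_0^L(1-\kappa)=\int_0^L(1-\kappa)^2=2\pi\delta.\tag{2.1}
$$
We abbreviate $\beta:=-\alpha$.

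### 2.2. The exterior of the unit disk

For $\omega>0$ and $n\in\mathbb Z$, put
$$
f_n(r):=\frac{K_n(\omega r)}{K_n(\omega)},\qquad \mu_n=\mu_n(\omega):=-f_n'(1),
$$
where $K_n$ is the modified Bessel function. Then $(rf_n')'=(n^2/r+\omega^2r)f_n$. The number $\mu_n$ is the minimum of $\int_1^\infty(f'^2+(n^2r^{-2}+\omega^2)f^2)\,r\,dr$ subject to $f(1)=1$. It increases strictly with $|n|$ and with $\omega$, and it ranges over $(|n|,\infty)$.

Since $-rf_n'(r)/f_n(r)=\mu_n(\omega r)$, the function $r^{\mu_n}f_n$ decreases on $[1,\infty)$. The formula $K_n(x)=\int_0^\infty e^{-x\cosh t}\cosh(nt)\,dt$ shows that $f_n$ is log-convex and that $\omega<\mu_n$. Hence
$$
e^{-\mu_n(r-1)}\le f_n(r)\le r^{-\mu_n},\qquad |f_n'(r)|\le\mu_nf_n(r),\qquad r\ge1.\tag{2.2}
$$

Let $k\ge1$. By separation of variables (*cf.* [KL24, Section 2.2]), $\lambda_{2k}^\alpha(\mathcal B^{\rm c})<0$ exactly when $\beta>k$. In that case
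$$
\lambda_{2k}^\alpha(\mathcal B^{\rm c})=\lambda_{2k+1}^\alpha(\mathcal B^{\rm c})=-\omega^2,\qquad\text{where }\mu_k(\omega)=\beta,
$$
and the eigenfunctions are $f_k(r)e^{\pm ik\theta}$. Fix this $\omega$, write $f:=f_k$, and define
$$
I:=\int_1^\infty\frac{f^2}r\,dr,\qquad T:=\frac1I\int_1^\infty(r-1)\frac{f^2}r\,dr,
$$
$$
V:=\frac1I\int_1^\infty(r-1)(f'^2+\omega^2f^2)\,dr,\qquad \xi:=k^2+\omega^2+\beta-\beta^2.
$$
The equation $\mu_k=\beta$ reads
$$
\beta-\int_1^\infty(f'^2+\omega^2f^2)\,r\,dr=k^2I.\tag{2.3}
$$

**Proposition 2.1.** *For $\beta>k\ge1$ the following hold.*

1. $I\ge\dfrac1{2\beta+1}$, $\ T\le\dfrac1{2\beta-1}$ *and* $V\le\beta$.
2. $\dfrac12+\dfrac{4k^2-1}{4\beta+4}\le\xi\le\dfrac12+\dfrac{4k^2-1}{4\beta+2}<k$.
3. $\beta-\mu_{k-1}=\dfrac{k-\xi}{\beta-k}$, *and* $(\mu_n-\beta)(\mu_n+\beta+1)\ge n^2-k^2$ *for* $n>k$.

*Proof.* All integrals are over $(1,\infty)$.

(1) The bound on $I$ follows from (2.2) and $r\le e^{r-1}$. Since $r^{2\beta}f^2$ decreases, $T$ is at most the mean of $r-1$ with the weight $r^{-2\beta-1}$, which is $1/(2\beta-1)$. Next, $f'^2+\omega^2f^2=(ff')'+ff'/r-k^2f^2/r^2$, so integration by parts gives
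$$
VI=\frac12-\frac12\int\frac{f^2}{r^2}-k^2\int(r-1)\frac{f^2}{r^2}\le\frac{1-I}2\le\beta I.
$$

(2) By the differential equation, the function $\Xi:=r(ff''-f'^2)$ satisfies
$$
\Xi(1)=\xi,\qquad \Xi'=\frac{ff'}r-\frac{2k^2f^2}{r^2}.\tag{2.4}
$$
Integrating gives $\xi=\frac12+(2k^2-\frac12)\int f^2r^{-2}$. Now apply (2.2).

(3) The Bessel recurrences give $\mu_k=k+\omega K_{k-1}(\omega)/K_k(\omega)$ and $\mu_{k-1}=1-k+\omega K_k(\omega)/K_{k-1}(\omega)$. Thus $(\beta-k)(\mu_{k-1}+k-1)=\omega^2$, which is the first claim. The second follows from (2.2) and the Wronskian identity $\mu_n-\beta=(n^2-k^2)\int f_nf/r$. ∎

### 2.3. An oscillation lemma

Let $m$ be a real and $g$ a complex smooth function on $[0,L]$. The argument of a non-zero solution of $z'=imz+g\bar z$ satisfies
$$
\theta'=m+\operatorname{Im}(ge^{-2i\theta}).\tag{2.5}
$$
We call $\theta(L)-\theta(0)$ the *advance* of the solution. For $k\in\mathbb Z$, set
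$$
x:=\frac1{2\pi}\int_0^Lm-k,\qquad Q:=\frac1{2\pi}\int_0^L|g|.
$$
If $Q<x$, every solution advances by more than $2\pi k$. Near the disk we shall have $x\sim\delta$ and $Q\sim\sqrt\delta$, so a finer criterion is needed. Its proof views the monodromy as a hyperbolic motion, as is done for the bicycle equation in [FLT13].

**Lemma 2.2.** *If $x>0$ and $Q^2<x(x+1)$, then some solution of (2.5) advances by more than $2\pi k$.*

*Proof.* Subtracting $2\pi ks/L$ from $\theta$, we may take $k=0$. Suppose that no advance is positive. Lowering $m$ by a small constant preserves the hypotheses and makes all advances negative. They are at least $2\pi(x-Q)>-\pi$.

The fundamental matrix $Y(s)\in SL_2(\mathbb R)$ of $z'=imz+g\bar z$ therefore has no real eigenvector at $s=L$. Choose $S\in SL_2(\mathbb R)$ such that $S^{-1}Y(L)S$ is a rotation, and write
$$
Y(s)Sz_0=A(s)z_0+B(s)\bar z_0,\qquad |A|^2-|B|^2=1,\qquad \zeta:=B/A.
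$$
Since $\arg(1+\zeta\bar z_0/z_0)$ has mean zero over $|z_0|=1$, the increment of $\arg A$ is a mean of advances. It thus equals $-\epsilon$ with $\epsilon>0$. By the choice of $S$, we have $\zeta(L)=e^{2i\epsilon}\zeta(0)$.

From $A'=imA+g\bar B$ and $B'=imB+g\bar A$ we get $\zeta'=g/A^2$, and then
$$
\frac{2|\zeta'|}{1-|\zeta|^2}=2|g|,\qquad(\arg A)'=m+\frac{\operatorname{Im}(\bar\zeta\zeta')}{1-|\zeta|^2}.
$$
So the path $\zeta$ has length $4\pi Q$ in the Poincaré disk. The primitive $2\operatorname{Im}(\bar\zeta\,d\zeta)/(1-|\zeta|^2)$ of the area form has integral $-4\pi x-2\epsilon$ along it.

Close the path by moving clockwise through the angle $2\epsilon$ on the circle of Euclidean radius $\varrho:=|\zeta(0)|$. The added arc has length $l=4\epsilon\varrho/(1-\varrho^2)$. The signed area of the closed curve has modulus
$$
4\pi x+2\epsilon\,\frac{1+\varrho^2}{1-\varrho^2}\ge4\pi x+l.
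$$

A simple closed curve enclosing hyperbolic area $a$ has length at least $\mathcal I(a):=\sqrt{a^2+4\pi a}$ [O78]. The same holds for any closed curve, with $a$ the modulus of the signed area: approximate by polygons, split them into simple loops, and use the subadditivity of $\mathcal I$. Since $\mathcal I'\ge1$,
$$
4\pi Q+l\ge\mathcal I(4\pi x+l)\ge\mathcal I(4\pi x)+l.
$$
Thus $Q^2\ge x(x+1)$, a contradiction. ∎

We apply the lemma to forms
$$
\mathfrak s[u]:=\int(Pu'^2-Wu^2)\,ds
$$
with smooth real coefficients and $P>0$. If $-(Pu')'=Wu$ and $k\ge1$, then $z:=Pu'+iku$ solves $z'=imz+g\bar z$ with
$$
m=\frac12\Big(\frac kP+\frac Wk\Big),\qquad g=\frac i2\Big(\frac kP-\frac Wk\Big).\tag{2.6}
$$
The zeros of $u$ are the points where $\theta\in\pi\mathbb Z$, and $\theta'>0$ there.

**Lemma 2.3.** *Let $P,W$ be $L$-periodic. If some solution of (2.5) with the coefficients (2.6) advances by more than $2\pi k$, then $\mathfrak s$ has at least $2k$ negative eigenvalues on $H^1(\mathbb R/L\mathbb Z)$.*

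*Proof.* Replace $W$ by $W+\nu$. The maximal advance is continuous in $\nu$. It is less than $2\pi$ for very negative $\nu$, because solutions then have at most one zero. Hence it equals $2\pi k$ for some $\nu<0$.

At a maximising initial angle, the map $\theta(0)\mapsto\theta(L)$ has derivative $1$. This derivative equals $|z(0)|^2/|z(L)|^2$, since the flow preserves area. So $z$ is periodic, and $u$ is a periodic eigenfunction with eigenvalue $\nu$ and exactly $2k$ zeros per period. Such an eigenfunction belongs to the $2k$-th or the $(2k+1)$-st periodic eigenvalue, counted from one [CL55, Chapter 8, Theorem 3.1]. ∎

## 3. Optimality of the disk for even indices

In this section $R=1$, $j=2k\ge4$, $\beta>k$, and $\Omega$ is not a disk. It suffices to find a $2k$-dimensional space on which $\mathfrak h[U]+\omega^2\|U\|^2$ is negative definite. As in [EL22, KL24], we transplant the radial profile $f$ along the normals. The angular factors, however, are not explicit and come from Section 2.3.

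We use the variable $v:=t/(1+t)$ and the probability measure
$$
d\mathfrak m:=\frac{f(1+t)^2}{I\,(1+t)}\,dt\quad\text{on }(0,\infty),\qquad\text{for which }\int t\,d\mathfrak m=T.
$$

### 3.1. Convex domains

*Proof of Theorem 1.2, item 2.* The parallel coordinates $\gamma(s)+te^{i\phi(s)}$ cover $\Omega^{\rm c}$, with metric $(1+t\kappa)^2ds^2+dt^2$. Put $h:=1-\kappa\le1$ and $U:=f(1+t)u(s)$. By (2.3), $\mathfrak h[U]+\omega^2\|U\|^2=I\,\mathfrak s[u]$ with
$$
P=\int\frac{d\mathfrak m}{1-vh},\qquad W=k^2+Vh.
$$

We have
$$
\frac1{1-vh}\le1+vh+\frac{v^2h^2}{1-v},\qquad v+\frac{v^2}{1-v}=t.
$$
Together with (2.1), this gives $\int_0^LP\le L+2\pi T\delta$. Since $1/P\ge2-P$, it follows that
$$
x\ge b\delta,\qquad b:=k+c-kT,\qquad c:=\tfrac12(V/k+kT).
$$

If $h\ge0$, then $0\le1-1/P\le P-1\le Th$. If $h<0$, Jensen's inequality gives $0\le1/P-1\le T|h|$. Hence $|g|\le c|h|$, and (2.1) yields $Q^2\le c^2\delta(1+\delta)$.

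By Proposition 2.1 and the assumption $\beta\le2k^{3/2}$, we have $kT\le\frac23$ and $c\le\sqrt k+\frac13$. For $k\ge2$ this implies
$$
c^2-c+kT\le k-\tfrac13\sqrt k+\tfrac49<k.
$$
So $c^2<b$. As $b>1$, we get $Q^2<b\delta(1+b\delta)\le x(1+x)$, and Lemmas 2.2 and 2.3 apply. ∎

### 3.2. Simply connected domains

*Proof of Theorem 1.2, item 1.* Below, $C$ and $O(\cdot)$ involve absolute constants independent of $C_0$. The conditions $k<\beta\le j^{3/2}+j-C_0\sqrt j$ force $2j>C_0$, so $k$ may be assumed large. Put
$$
T_1:=\int v\,d\mathfrak m\le T,\qquad c:=\frac12\Big(\frac Vk+kT_1\Big)\le\frac\beta j+\frac k{4\beta-2}.
$$
If $\beta\ge j^{3/2}/2$, then $c-1\le\sqrt j-(C_0-1)/\sqrt j$. Otherwise $c-1\le\sqrt j/2$. In both cases, for large $C_0$,
$$
(c-1)^2\le2k-C_0/4,\qquad c^2\le3k.\tag{3.1}
$$

*Step 1: the exposed part of the boundary.* By (2.1), the tangent turns by at most $\sqrt{2\pi l}$ along an arc of length $l$. Consider a boundary point within distance $4\rho$ of a supporting line of $\Omega$, and let $\vartheta\in[0,\pi/2]$ be the angle between its tangent and that line. Following the curve towards the line for the length $\sqrt\rho$, we find
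$$
\sin\vartheta\le4\sqrt\rho+\sqrt{2\pi}\,\rho^{1/4}.
$$
Fix an absolute $\rho\in(0,1)$ for which this forces $\tan\vartheta\le\frac1{10}$.

Let $\mathcal C$ be the set of boundary points lying on supporting lines. Given such a point, choose coordinates in which it is the origin and $\Omega\subset\{x_2<0\}$. The boundary arc through the origin is then a graph over $|x_1|\le3\rho$ with slope at most $\frac1{10}$.

The open region $G$ above this graph lies in $\Omega^{\rm c}$. Indeed, a boundary point in $G$ would belong to a second such graph lying strictly above the first, which is impossible at $x_1=0$.

The normal maps $\mathcal C$ onto the unit circle. Thus $2\pi\le\int_{\mathcal C}|\kappa|\le\sqrt{2\pi|\mathcal C|}$, that is, $|\mathcal C|\ge2\pi$. Let $\mathcal C_\rho$ be the open $\rho$-neighbourhood of $\mathcal C$ in arc length. We distinguish two cases.

* **Case A:** $L\le2\pi+\rho$. Then $\mathcal C_\rho=\partial\Omega$. Put $\Gamma:=\partial\Omega$ and $d:=\delta<1$.
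* **Case B:** $L>2\pi+\rho$. Then $|\mathcal C_\rho|\ge2\pi+\rho$, and each component of $\mathcal C_\rho$ has length at least $2\rho$. Let $\Gamma\subset\mathcal C_\rho$ be a union of at most $C$ disjoint open arcs of total length $2\pi+\rho$. Put $d:=1$.

*Step 2: smoothed parallel coordinates.* Let $\varepsilon:=\sqrt d/\beta$ and let $\tilde\phi(s)$ be the mean of $\phi$ over $[s-\varepsilon,s+\varepsilon]$. Set $h:=1-\tilde\phi'$ and $\eta:=\phi-\tilde\phi$. These are convolutions of $1-\kappa$ with kernels supported in $[-\varepsilon,\varepsilon]$ and bounded by $1/(2\varepsilon)$ and $1/2$, respectively. Therefore
$$
\int_\Gamma h^2\le Cd,\qquad\int_\Gamma\eta^2\le\frac{Cd^2}{\beta^2},\qquad\|h\|_\infty^2\le C\beta\sqrt d,\qquad\|\eta\|_\infty^2\le\frac C\beta.\tag{3.2}
$$
In Case A we have, more precisely,
$$
\int_0^Lh=2\pi d,\qquad\int_0^Lh^2\le2\pi d.\tag{3.3}
$$

The map $X(s,t):=\gamma(s)+te^{i\tilde\phi(s)}$ has Jacobian
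$$
J=\cos\eta+t(1-h)=(1+t)(1-y),\qquad y:=vh+\frac{1-\cos\eta}{1+t}.
$$
Put $t_0:=\infty$ if we are in Case A and $\|h\|_\infty\le\frac14$. Otherwise put $t_0:=\beta^{-3/4}$, and note that then $d\ge\beta^{-2}/C$ by (3.2). Either way, $|y|\le\frac12$ for $t<t_0$. We claim that $X$ embeds $\Gamma\times(0,t_0)$ into $\Omega^{\rm c}$.

Suppose first that $t_0=\infty$. Since $J>0$, the number of preimages of a point off $\partial\Omega$ is the winding number of $X(\cdot,t)$ about it for large $t$, minus that of $\gamma$. This number is $1$ in $\Omega^{\rm c}$ and $0$ in $\Omega$. As $X$ is open, its image also misses $\partial\Omega$.

Now let $t_0$ be finite and $s\in\Gamma$. The segment $X(s,(0,t_0))$ lies in the region $G$ of a point of $\mathcal C$ within arc length $\rho$ of $\gamma(s)$. Suppose $X(s,t)=X(s',t')$. The second segment is short and lies in $\Omega^{\rm c}$, so it stays in the same region $G$, and $\gamma(s')$ lies on the same graph. Integrating along this graph gives
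$$
0=\int_s^{s'}\cos\big(\phi-\tilde\phi(s)\big)+t'\sin\big(\tilde\phi(s')-\tilde\phi(s)\big).
$$
The right-hand side has modulus at least $(\frac12-C\beta^{-1/4})|s-s'|$. Hence $s=s'$ and $t=t'$, which proves the claim.

*Step 3: reduction to the boundary.* Let $F(t):=f(1+t)$ if $t_0=\infty$. Otherwise, multiply this function by a standard cut-off equal to $1$ on $[0,t_0/2]$ and supported in $[0,t_0)$. Put $U:=F(t)u(s)$ on the image of $X$ and $U:=0$ elsewhere. Here $u$ is periodic in Case A, and $u\in H_0^1(\Gamma)$ in Case B.

In these coordinates, $|\nabla U|^2=U_t^2+J^{-2}(U_s+\sin\eta\,U_t)^2$. Moreover,
$$
(U_s+\sin\eta\,U_t)^2\le(1+d/k)\,U_s^2+(1+k/d)\,\eta^2U_t^2.
$$
Thus $\mathfrak h[U]+\omega^2\|U\|^2\le I\,\mathfrak s[u]$ with
$$
P=\frac{1+d/k}I\int\frac{F^2}J\,dt,\qquad
W=\frac1I\Big[\beta-\int(F'^2+\omega^2F^2)J\,dt-\Big(1+\frac kd\Big)\eta^2\int\frac{F'^2}J\,dt\Big].
$$

By (2.2), the errors caused by the cut-off are $O(\beta^{-4})$, hence $O(d/\beta^2)$. Also $T_1\le C/\beta$ and $\int v^2d\mathfrak m\le C/\beta^2$. Expanding $1/(1-y)$ and using (2.3), we obtain
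$$
\frac1P=1-T_1h+O\Big(\frac dk+\eta^2+\frac{h^2}{\beta^2}\Big),\qquad
W=k^2+Vh+O\Big(\frac{k\beta^2\eta^2}d+d\Big).
$$
By (3.2), the coefficients (2.6) take the form
$$
m=k+(c-kT_1)h+e_1,\qquad g=-ich+e_2,\qquad\int_\Gamma(|e_1|+|e_2|)\le Cd,\tag{3.4}
$$
where $0\le kT_1\le1$. It remains to show that $\mathfrak s$ has at least $2k$ negative eigenvalues.

*Step 4: domains far from the disk.* In Case B, Sturm's oscillation theorem gives at least $\frac1\pi\int(m-|g|)-1$ negative Dirichlet eigenvalues on each arc. By (3.1), (3.2) and (3.4), their total number is at least
$$
\frac{k(2\pi+\rho)}\pi-C\sqrt k\ge2k.
$$

In Case A, (3.3) and (3.4) give
$$
x\ge(k+c-C)d,\qquad Q\le\sqrt{6kd}+Cd.\tag{3.5}
$$
If $kd\ge25$, then $Q\le(k/2+C)d<x$, and Lemma 2.3 applies.

*Step 5: domains close to the disk.* We are left with Case A and $D:=\sqrt{kd}<5$. The sharp constant comes from the fact that only half of the Fourier mass of the real function $h$ can resonate with the rotation. We remove the other half by a change of variables.

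Write $-ich=g_++g_-$, where $g_+$ contains the positive frequencies and $g_-$ the non-positive ones. By (3.3), $\int|g_+|^2\le\pi c^2d$ and $\|g_-\|_2\le CD$. Let $w$ be the periodic solution of $w'-2ikw=g_-$ with non-positive frequencies. Its Fourier coefficients are those of $g_-$ divided by $i(2\pi n/L-2k)$, $n\le0$. Hence
$$
\|w\|_2\le CD/k,\qquad\|w\|_\infty\le CD/\sqrt k<\tfrac12,\qquad\|w'\|_2\le CD.\tag{3.6}
$$

A direct computation shows that the argument of $z-w\bar z$ satisfies (2.5) with the coefficients
$$
\tilde m=m+\frac{2m|w|^2+\operatorname{Im}(2\bar wg-\bar ww')}{1-|w|^2},\qquad
\tilde g=\frac{g_++e_2+2i(m-k)w-w^2\bar g}{1-|w|^2}.
$$
The substitution induces an increasing change of the angle. This change commutes with translation by $2\pi$ and is the same at $s=0$ and $s=L$. It therefore preserves the property of advancing by more than $2\pi k$.

By (3.4), each of $m-k$ and $g$ is the sum of a function of $L^2$-norm $O(D)$ and a function of $L^1$-norm $O(d)$. So (3.6) yields
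$$
\int_0^L|\tilde m-m|\le Cd,\qquad\int_0^L|\tilde g-g_+|\le CD/k.
$$
In particular, $\tilde Q\le c\sqrt{d(1+d)/2}+CD/k$. Using (3.1), (3.5) and $d<25/k$, we arrive at
$$
\tilde x\ge(k+c-C)d,\qquad\tilde Q^2\le\big(\tfrac12c^2+C\big)d.
$$
By (3.1), $k+c-\frac12c^2\ge C_0/8$. Hence $\tilde Q^2<\tilde x$ if $C_0$ is large enough, and Lemmas 2.2 and 2.3 complete the proof. ∎

## 4. Non-optimality of the disk

*Proof of Proposition 1.3 and of Theorem 1.2, item 3.* Fix $\beta>k\ge1$ and keep the notation of Section 2.2.

*Step 1: perturbed disks.* For an integer $\ell\ge2$, let $\Omega_\varepsilon:=\{r<\varrho(\theta)\}$ with $\varrho:=1+\varepsilon\cos\ell\theta$. This domain is convex for small $\varepsilon$. We have
$$
\kappa=1+\varepsilon(\ell^2-1)\cos\ell\theta+O(\varepsilon^2),\qquad L=2\pi(1+\ell^2\varepsilon^2/4)+O(\varepsilon^3).
$$
Since $\int\kappa^2=4\pi^2/L+\int(\kappa-2\pi/L)^2$, the comparison disk $\mathcal B_\varepsilon$ has radius
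$$
R_\varepsilon=1-\frac{\varepsilon^2}4\big(2(\ell^2-1)^2-\ell^2\big)+O(\varepsilon^3).\tag{4.1}
$$
All expansions below are locally uniform in $\beta$ and have continuous coefficients. Applying them with $\beta/R_\varepsilon$ and rescaling therefore gives counterexamples with exactly the prescribed $\alpha$ and $R$.

We pull the problem back to the exterior of the unit disk by the map $(r,\theta)\mapsto(r+\varepsilon\chi(r)\cos\ell\theta,\theta)$, where $\chi$ is a cut-off equal to $1$ near $r=1$. The resulting forms are analytic in $\varepsilon$, so analytic perturbation theory [K, Chapter VII] applies.

The functions $U_n:=f_n(r)e^{in\theta}$ solve $\Delta U_n=\omega^2U_n$ in $\Omega_\varepsilon^{\rm c}$. Let $2\pi M_n$ be the value of the sesquilinear form $\mathfrak h+\omega^2$ on the pair $(U_k,U_n)$, that is,
$$
M_n=\frac1{2\pi}\int_0^{2\pi}e^{i(k-n)\theta}\Big[\int_\varrho^\infty\Big(f'f_n'+\Big(\frac{kn}{r^2}+\omega^2\Big)ff_n\Big)r\,dr-\beta(ff_n)(\varrho)\sqrt{\varrho^2+\varrho'^2}\Big]d\theta.
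$$
Differentiation in $\varepsilon$ gives
$$
M_{k\pm\ell}=-\frac\varepsilon2(\xi\pm k\ell)+O(\varepsilon^2).\tag{4.2}
$$

For $n=k$, the bracket equals $\Psi(\varrho)-\beta f(\varrho)^2(\sqrt{\varrho^2+\varrho'^2}-\varrho)$, where $\Psi:=-rff'-\beta rf^2$. By (2.4),
$$
\Psi(1)=0,\qquad\Psi'(1)=-\xi,\qquad\Psi''(1)=\beta(1+2\xi)+2k^2-\xi.
$$
Therefore
$$
M_k=\frac{\varepsilon^2}4\big(\Psi''(1)-\beta\ell^2\big)+O(\varepsilon^3).\tag{4.3}
$$
Put $Z:=\int_1^\infty f^2r\,dr$. The same computation with $\varrho\equiv R_\varepsilon$ shows that
$$
Z\big(\lambda_{2k}^\alpha(\mathcal B_\varepsilon^{\rm c})+\omega^2\big)=-\xi(R_\varepsilon-1)+O(\varepsilon^4).\tag{4.4}
$$

*Step 2: odd indices.* Take $\ell=2k$. By (4.2) and (4.3), the double eigenvalue splits into
$$
-\omega^2\pm\frac{\varepsilon(2k^2-\xi)}{2Z}+O(\varepsilon^2).
$$
Since $\xi<k$, the eigenvalue $\lambda_{2k+1}^\alpha(\Omega_\varepsilon^{\rm c})$ increases to first order in $|\varepsilon|$. The eigenvalue of the comparison disk changes only by $O(\varepsilon^2)$. This proves Proposition 1.3.

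*Step 3: even indices.* Let $k\ge2$ and $\ell=2k-1$. Since $\ell$ does not divide $2k$, the functions $U_{\pm k}$ belong to different symmetry classes under rotation by $2\pi/\ell$. The eigenvalue is simple in each class, and complex conjugation exchanges the two. Thus it stays double.

By Green's formula, the function
$$
U:=U_k-\sum_{n=k\pm\ell}\frac{M_n}{\mu_n-\beta}\,U_n
$$
satisfies the Robin condition up to $O(\varepsilon^2)$. It is therefore $O(\varepsilon^2)$-close in $H^1$ to an eigenfunction, and its Rayleigh quotient gives the eigenvalue up to $O(\varepsilon^4)$. Consequently,
$$
Z\big(\lambda_{2k}^\alpha(\Omega_\varepsilon^{\rm c})+\omega^2\big)=M_k-\sum_{n=k\pm\ell}\frac{M_n^2}{\mu_n-\beta}+O(\varepsilon^3).
$$
Combining this with (4.1)–(4.4), we find
$$
\lambda_{2k}^\alpha(\Omega_\varepsilon^{\rm c})-\lambda_{2k}^\alpha(\mathcal B_\varepsilon^{\rm c})=\frac{\varepsilon^2}{4Z}\,\mathcal D+O(\varepsilon^3),
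$$
where
$$
\mathcal D:=\beta(1+2\xi-\ell^2)+2k^2-\xi+\frac{(k\ell-\xi)^2}{\beta-\mu_{k-1}}-\frac{(k\ell+\xi)^2}{\mu_{3k-1}-\beta}-\xi\big(2(\ell^2-1)^2-\ell^2\big).
$$

Assume $\beta\ge4k$. Proposition 2.1 gives
$$
\max\Big\{\frac12,\frac{k^2}\beta\Big\}\le\xi\le\frac12+\frac{k^2}\beta\le\frac k2,\qquad
0<\beta-\mu_{k-1}\le\frac k\beta,\qquad
\mu_{3k-1}-\beta\ge\frac{\ell(2\ell+1)}{2(\beta+k)}.
$$
For the last bound, consider separately the cases $\mu_{3k-1}-\beta\le\ell$ and $\mu_{3k-1}-\beta>\ell$. It follows that
$$
\mathcal D\ge\beta(2-\ell^2)+\beta k\big(\ell-\tfrac12\big)^2-\tfrac76k^2(\beta+k)-\ell^4\Big(1+\frac{2k^2}\beta\Big)\ge b_k\beta-16k^4-\frac{32k^6}\beta,
$$
with $b_k:=4k^3-\frac{67}6k^2+\frac{25}4k+1$.

We have $b_2=\frac56$, and clearly $b_k>0$ for $k\ge3$. Thus $b_k\ge4k^3/(1+C/j)$ for $j=2k\ge4$ and an absolute $C$. So $\mathcal D>0$ whenever
$$
\beta^2>(1+C/j)(j^3+2j\beta).
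$$
This holds for $\beta\ge j^{3/2}+j+C_0\sqrt j$ if $C_0$ is large enough. ∎

## 5. Optimisation of the critical coupling constants

Let $\Lambda$ be the exterior Dirichlet-to-Neumann operator. Its quadratic form is the Dirichlet integral of the bounded harmonic extension. This extension minimises the Dirichlet integral, and it can be cut off logarithmically at infinity at an arbitrarily small cost. Hence, as is well known,
$$
N_\alpha(\Omega^{\rm c})=\#\{n\ge0:\sigma_n<|\alpha|\}.\tag{5.1}
$$
For the disk, $\sigma_{2k-1}=\sigma_{2k}=k/R$. The second assertion of Theorem 1.4 thus follows from the first.

*Proof of Theorem 1.4.* Let $\Omega$ be different from a disk. We now normalise $L=2\pi$, write $\langle\cdot\rangle$ for the mean in arc length, and put $(u,v):=\langle u\bar v\rangle$. Then $\delta=\langle(\kappa-1)^2\rangle>0$, and we must prove
$$
\sigma_{2k-1}<k(1+\delta).
$$

Let $\Phi(z)=c_1z+c_0+O(1/z)$, with $c_1>0$, map $\Omega^{\rm c}$ conformally onto the exterior of the unit disk. It is smooth up to the boundary. Write
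$$
\Phi(\gamma(s))=e^{i\theta(s)},\qquad p:=\theta'>0,\qquad\psi:=\log p,\qquad\chi:=\phi-\theta.
$$
If $u=\sum_nu_ne^{in\theta}$, then conformal invariance gives
$$
(\Lambda u,u)=\sum_n|n||u_n|^2,\qquad(-iu',u)=\sum_nn|u_n|^2.\tag{5.2}
$$
So the $\sigma_n$ are the Steklov eigenvalues of the unit disk with a positive boundary density of total mass $2\pi$. For such problems, the Hersch–Payne–Schiffer inequality [HPS74] states that $\sigma_n\le n$. This settles the case $k(1+\delta)>2k-1$. From now on we assume
$$
k(1-\delta)\ge1,\qquad\text{and in particular }\delta<1.\tag{5.3}
$$

*Step 1: consequences of holomorphy.* The function $H:=\log\Phi'=\log c_1+O(z^{-2})$ is holomorphic in $\Omega^{\rm c}$, with boundary values $\psi-i\chi$. The Cauchy–Riemann equations give $\Lambda\psi=\chi'=\kappa-p$. By Green's formula,
$$
\langle p\chi'\rangle=\langle e^\psi\Lambda\psi\rangle=\frac1{2\pi}\int_{\Omega^{\rm c}}e^{\operatorname{Re}H}|\nabla\operatorname{Re}H|^2\ge0.
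$$
Put $y:=\langle(p-1)^2\rangle^{1/2}$. Since $\kappa-1=(p-1)+\chi'$, we obtain
$$
\langle\chi'^2\rangle\le\delta-y^2\le\delta(1-y^2).\tag{5.4}
$$

The expansion of $H\circ\Phi^{-1}$ at infinity has no term of order $-1$, so $\chi$ has no first harmonics in $\theta$. Also, $H'(z)^2\Phi(z)=O(z^{-5})$, so its contour integral over $\partial\Omega$ vanishes. These two facts read
$$
\langle\chi'e^{i\theta}\rangle=0,\qquad\big\langle(\psi'-i\chi')^2e^{-i\chi}\big\rangle=0.\tag{5.5}
$$

*Step 2: the oscillation of $\chi$.* Let $2b:=\max\chi-\min\chi$, which is positive because $\Omega$ is not a disk. We claim that
$$
b^2\le\tfrac97\delta.\tag{5.6}
$$
Let $S$ equal $1$ on the arc from a minimum point of $\chi$ to a maximum point, and $-1$ on the complementary arc. Then $\langle S\chi'\rangle=2b/\pi$. Moreover, $S=\operatorname{sgn}\tau$ for some $\tau=\cos(\theta-\theta_0)-t$ with $|t|<1$. Put
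$$
c:=\frac{2+t^2}{\pi(\frac12+t^2)},\qquad G:=(S-c\tau)^2=(1-c|\tau|)^2.
$$
Since $(2+t^2)(1+|t|)\le3+3t^2$, we have $c|\tau|\le2$, and so $0\le G\le1$.

Next, $\langle\tau^2p\rangle=\frac12+t^2$. The mean $\langle|\tau|p\rangle$ equals $2/\pi$ at $t=0$ and has $t$-derivative $\frac2\pi\arcsin t$, so it is at least $(2+t^2)/\pi$. Therefore
$$
\langle Gp\rangle\le1-\frac{(2+t^2)^2}{\pi^2(\frac12+t^2)}\le1-\frac6{\pi^2}<\frac25.
$$
It follows that
$$
\langle G\rangle=\langle Gp\rangle-\big\langle(G-\tfrac12)(p-1)\big\rangle\le\frac25+\frac y2.
$$
By (5.5), $\langle\tau\chi'\rangle=0$. The Cauchy–Schwarz inequality and (5.4) now give
$$
b^2\le\frac{\pi^2}4\langle G\rangle\langle\chi'^2\rangle\le\frac{\pi^2}4\,\delta\,(1-y^2)\Big(\frac25+\frac y2\Big).
$$
On $[0,1]$, the cubic in $y$ is largest at $y=(\sqrt{91}-4)/15$, where it is less than $0.51$. This proves (5.6).

*Step 3: an estimate of $\psi'$.* We use the rotation argument familiar from the Helson–Szegő theorem [HS60]. By (5.6), $b<\pi/2$. If $\chi_0$ is the midpoint of the range of $\chi$, then $|1-\cos b\,e^{-i(\chi-\chi_0)}|\le\sin b$. Hence the second identity in (5.5) implies
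$$
\langle\psi'^2-\chi'^2\rangle\le\sin b\,\langle\psi'^2+\chi'^2\rangle.
$$
Using (5.4), (5.6) and the elementary inequality $\cot^2b\ge b^{-2}-\frac23$, we get
$$
\langle\psi'^2\rangle\le\frac{1+\sin b}{1-\sin b}\,\delta\le(2+4\tan^2b)\,\delta\le\frac{14+24\delta}{7-6\delta}\,\delta\le\frac{6\delta}{1-\delta^2}.\tag{5.7}
$$
The last inequality is equivalent to the non-negativity of
$$
12\delta^3+7\delta^2-30\delta+14=\big(\delta-\tfrac34\big)^2(12\delta+25)+\tfrac34\big(\delta-\tfrac1{12}\big).
$$
This is clear from the left-hand side for $\delta\le\frac1{12}$, and from the right-hand side otherwise.

*Step 4: a trace identity.* Let $e_n(s):=e^{ins}$ and $a_n:=(\Lambda e_n,e_n)-n$ for $n\ge0$. By (5.2), $a_0=0$ and $a_n\ge0$. We claim that
$$
a:=\sum_{n\ge1}a_n=\frac1{12}\big(\langle\psi'^2\rangle-y^2\big).\tag{5.8}
$$
This is the known formula for the Steklov zeta function at $-1$. See Edward [E93], and Jollivet and Sharafutdinov [JS15], who also use the non-negativity of the $a_n$. We include a short derivation.

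The kernel
$$
\mathcal K(s,t):=\partial_s\partial_t\log\frac{\sin\frac{\theta(s)-\theta(t)}2}{\sin\frac{s-t}2}=\frac{p(s)p(t)}{4\sin^2\frac{\theta(s)-\theta(t)}2}-\frac1{4\sin^2\frac{s-t}2}
$$
is smooth and symmetric on the torus, and has mean zero. Douglas's formula for the Dirichlet integral gives
$$
a_n=\frac1{4\pi^2}\iint|e_n(s)-e_n(t)|^2\,\mathcal K\,ds\,dt=-\frac1{2\pi^2}\iint\cos n(s-t)\,\mathcal K\,ds\,dt.
$$
Summing the Fourier series yields $a=-\langle\mathcal K(s,s)\rangle$. By Taylor expansion,
$$
\mathcal K(s,s)=\tfrac16\psi''-\tfrac1{12}\psi'^2+\tfrac1{12}(p^2-1),
$$
and (5.8) follows.

By (5.3), $k\delta+1\ge1/(1-\delta)$. So (5.7) and (5.8) imply
$$
a\le\frac\delta{2(1-\delta^2)}<\frac{k\delta(k\delta+1)}{2k\delta+2k-1}.\tag{5.9}
$$

*Step 5: min-max principle.* The Hermitian form $\mathfrak q(u,v):=(\Lambda u+iu',v)$ is non-negative by (5.2). We use the $2k$-dimensional space of functions $u=u_++u_-$ with
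$$
u_+\in\operatorname{span}\{e_0,\dots,e_k\},\qquad u_-\in\operatorname{span}\{e_{-1},\dots,e_{1-k}\}.
$$
On the first span, $\mathfrak q$ has trace at most $a$. Hence
$$
\mathfrak q(u_+,u_+)\le a\|u_+\|^2,\qquad(\Lambda u_+,u_+)\le(k+a)\|u_+\|^2.
$$
Since $\Lambda$ commutes with complex conjugation, we also have
$$
(\Lambda u_-,u_-)\le(k-1+a)\|u_-\|^2,\qquad\mathfrak q(u_-,u_-)\le(2k-2+a)\|u_-\|^2.
$$
Finally, $(\Lambda u_+,u_-)=\mathfrak q(u_+,u_-)$. The Cauchy–Schwarz inequality for $\mathfrak q$ therefore gives
$$
k(1+\delta)\|u\|^2-(\Lambda u,u)\ge(k\delta-a)\|u_+\|^2+(k\delta+1-a)\|u_-\|^2-2\sqrt{a(2k-2+a)}\,\|u_+\|\|u_-\|.
$$
The quadratic form on the right has determinant $k\delta(k\delta+1)-a(2k\delta+2k-1)$. By (5.9), this determinant is positive and $a<k\delta$, so the form is positive definite. The min-max principle yields $\sigma_{2k-1}<k(1+\delta)$. ∎

**Remark 5.1.** The loss of one bound state does occur. Let $\Omega^{\rm c}$ be the image of $\{|\zeta|>1\}$ under $\zeta+\varepsilon\zeta^{1-2k}$. The boundary density is $1-(2k-1)\varepsilon\cos2k\theta+O(\varepsilon^2)$, which splits the double Steklov eigenvalue $k$ to first order, while $R=1+O(\varepsilon^2)$. Thus $\sigma_{2k}>k/R$ for small $\varepsilon\ne0$. For $k/R<|\alpha|<\sigma_{2k}$, formula (5.1) gives $N_\alpha(\Omega^{\rm c})=2k=N_\alpha(\mathcal B^{\rm c})-1$.
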